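# Optimality in Bounded Windows Implies Arrival: Quadratic-Cost MPC for Robots with Separated Targets in Free Space and Large Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) for robot teams commonly minimizes the sum of squared distances to the targets. Collision constraints make this problem nonconvex, so planners add right-hand rules, priorities or detours to escape its local minima. This paper shows that every spurious local minimum can be escaped within a region of bounded size.

Consider identical ball robots in free space or a sufficiently large box, in any dimension $d\ge2$. Suppose that resting robots are at least $1$ apart and the targets are at least $1+\varepsilon$ apart. If no rearrangement inside any ball of radius $R$ lowers the cost, then every robot is at its target. The radius $R$ is polynomial in $1/\varepsilon$ and independent of the number of robots and of their distances to the targets.

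Suppose also that moving robots may approach to distance $1-\varepsilon$. Then cooperative MPC with small motion weights, started from rest, converges without a deadlock-resolution rule, provided that each coalition solves its nonconvex problem. The required horizon, coalition size and communication range are large but independent of team size. In free space with widely separated targets, rearrangements of three robots suffice. In the plane with $\varepsilon=0$, no radius suffices.

## I. Introduction

Robots that share a workspace must reach their targets without colliding. Online methods for this task include buffered Voronoi cells [2], barrier certificates [3] and distributed MPC [1], [4], [5]. Safety is well understood in the last class. Plans that end at rest can be shifted in time, which keeps the optimization feasible.

Arrival is harder to guarantee. Grover, Liu and Sycara [6] describe deadlocks of barrier controllers as force equilibria and resolve them for two and three robots. Chen, Guo and Li [1] derive a force equilibrium for MPC with a quadratic terminal cost. They add a *warning band*, an extra clearance at the end of the horizon, and destabilize equilibria by an adaptive right-hand rule. Their analysis does not exclude livelock. Other rules address convergence to a neighborhood of the targets [7] or progress on prescribed paths [8].

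Arrival guarantees are available from centralized constructions [9], [10]. On finite graphs, a short horizon becomes complete if the terminal cost is repeatedly raised at visited joint configurations [11]. All these guarantees add a mechanism to the distance cost or replace that cost.

A simpler remedy is to let nearby robots plan jointly [12] and look further ahead. It is unclear whether a fixed amount of cooperation can serve teams of every size. A jam may be arbitrarily large, and in [13] larger teams needed a longer horizon. General theory gives only stationarity for nonconvex cooperative MPC [14], and approximation ratios for solutions that no small group can improve [15].

This paper proves that a fixed amount suffices. We study teams in which no bounded group can improve its positions, a strengthening of the force equilibrium of [1]. The forces in such a team come locally from a pressure. Because the targets are sparser than a jam, the smoothed pressure is strictly subharmonic wherever it is large. A finite team cannot support such a pressure.

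The main contributions are the following. They concern identical ball robots without obstacles.

- In free space or a large box, with targets separated by a margin $\varepsilon$, the target configuration is the only one that is optimal in every window of radius $\mathrm{poly}(1/\varepsilon)$. Moreover, the total improvement available in the windows controls the number of robots away from their targets (Theorem 1). The targets may fill the box as densely as their separation allows.
- With a hard terminal band and small motion weights, synchronous cooperative MPC started from rest has neither deadlock nor livelock, if each coalition solves its joint problem. When plans are executed in full, the mean time spent away from the targets, counted at replanning instants, has a bound independent of team size (Theorem 2).
- In free space with sufficiently separated targets, every non-target configuration can be improved by relocating at most three nearby robots (Theorem 3).
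- In the plane with zero margin, spurious minima exist for every window radius (Theorem 4).

We know of no earlier global optimality result of this kind for the unmodified quadratic cost. The constants are large, and we do not claim that the algorithm is practical with them.

Several ideas come from other areas. The pressure adapts Rockafellar's potential for cyclically monotone sets [16]. Pressures of this type appear in continuum crowd models [17], and the expansion estimate uses McCann's displacement convexity [18]. The growth estimate follows the nondegeneracy argument for the obstacle problem [19]. The additional difficulties here are that the robots are discrete and labeled, their forces are unbounded, and the pressures of different windows need not agree.

Section II states the problem. Section III proves the main theorem and presents the algorithm, which Section IV analyzes. Section V treats sparse and touching targets, and Section VI concludes.

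## II. Problem Statement

### A. Robot Dynamics

The centers of $N$ robots move in a workspace $W$, which is either $\mathbb R^d$ or a closed box, with $d\ge2$. As in [1], the sampling interval is $h$ and

$$p^i_{k+1}=p^i_k+hv^i_k,\qquad v^i_{k+1}=v^i_k+hu^i_k,\qquad \|v^i_k\|\le v_{\max},\qquad \|u^i_k\|\le a_{\max}. \tag{1}$$

Positions are interpolated linearly between samples.

### B. Collision Avoidance

Fix $0<\varepsilon\le1/4$, and choose the unit of length so that collision avoidance requires distance $r_{\min}=1-\varepsilon$. A configuration $p\in W^N$ is *admissible* if $\|p^i-p^j\|\ge1$ for $i\ne j$. The targets $g^i\in W$ satisfy

$$\|g^i-g^j\|\ge1+\varepsilon,\qquad i\ne j. \tag{2}$$

The team starts at rest in an admissible configuration. Any instance whose starts are more than $r_{\min}$ apart, and likewise its targets, has this form for some $\varepsilon$.

Write $e^i=g^i-p^i$ for the error of robot $i$, and put

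$$c^i(y)=\tfrac12\|y-g^i\|^2,\qquad E(p)=\sum_i c^i(p^i),\qquad \Phi(p)=\sum_i\min\{\|e^i\|^2,1\}.$$

### C. MPC-based Trajectory Generation

**Problem 1.** Starting from the current states, minimize

$$J=E(p_K)+\frac12\sum_i\sum_{k=0}^{K-1}Q_k\|p^i_{k+1}-p^i_k\|^2.$$

The plans must obey (1), stay in $W$, and keep distance $r_{\min}$ at all times. They must end with $v_K=0$ and $p_K$ admissible.

This is the position cost of [1] with terminal weight one. Terminal admissibility is a hard version of the warning band, which [1] enforces by a penalty.

### D. Local Rearrangements

**Definition 1 (Gain).** Let $p$ be admissible and let $U$ be compact. A *rearrangement in $U$* is an admissible configuration $q$ such that $p^i,q^i\in U$ whenever $q^i\ne p^i$. The *gain* $G(U)\ge0$ is the largest value of $E(p)-E(q)$ over such $q$.

Let $B(z,r)$ be the closed ball, and let $B_r=B(0,r)$. The *windows* of radius $R$ are the balls $B(b,R)$ with $b\in(R/\sqrt d)\mathbb Z^d$. Every ball of radius $R/2$ lies in a window.

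The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. A quantity is *polynomial* if it is at most $\varepsilon^{-\kappa}$ for some $\kappa$ depending only on $d$.

## III. Proposed Solution

### A. Condition for Deadlocks

**Theorem 1.** *There are polynomial quantities $R$ and $1/\sigma$, depending only on $d$ and $\varepsilon$, with the following property. Let $W$ be $\mathbb R^d$ or a box with sides at least $R$, and assume (2). Then every admissible configuration satisfies*

$$\sum_b G\big(B(b,R)\big)\ \ge\ \sigma\,\Phi(p). \tag{3}$$

*In particular, if no window has positive gain, then every robot is at its target.*

Sections III-B to III-E bound the number of robots with large errors. Section III-F treats the others and completes the proof.

### B. Cells, Blocks and Reflections

Restricting $W$ can only lower gains. Free space is therefore covered by enclosing all positions and targets in a large box, and we assume that $W$ is a box.

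Repeated reflection in the walls tiles $\mathbb R^d$ periodically by copies of $W$. Let $\pi:\mathbb R^d\to W$ fold these copies back. For $g\in W$, the number $\|\pi y-g\|$ is the distance from $y$ to the nearest mirror image of $g$. We reflect every robot together with its target. Through Section III-E, "robot" includes these images. A point is *vacant* if it is at distance at least $1$ from all robots.

Divide $W$ into congruent boxes, called *cells*, with sides in $[\ell,2\ell]$, where $\ell=4/\varepsilon$. Let $D$ be their diameter. Assign each position and each target in $W$ to one cell containing it, and extend the cells and assignments by reflection. Let $n_0\le C\ell^d$ be the largest size of a $(1+\varepsilon)$-separated subset of a cell. At most $n_0$ targets are assigned to any cell.

Shrinking such a subset by the factor $1/(1+\varepsilon)$ frees at least $3$ units in each coordinate. This leaves room for a unit margin along the boundary and one additional layer of a unit grid. The layer has at least $c\ell^{d-1}$ points. Hence each cell contains a *template* of $n_1\le C\ell^d$ points, at distance at least $1$ from each other and from the cell boundary, with

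$$n_1\ge(1+10\eta)^d n_0,\qquad \eta=c\varepsilon\le1/50. \tag{4}$$

A cell is *full* if at least $n_1$ positions are assigned to it.

Fix the polynomial scales

$$\rho=C_1\varepsilon^{-d-4},\quad \Lambda=2\eta^{-d-1}\rho,\quad A=10\rho\Lambda,\quad M=3\sqrt A,\quad L=C_2M\eta^{-1-d/2}.$$

The constants $C_1,C_2$ are sufficiently large in terms of $d$. In particular, $\eta\rho\ge2n_1D$. We will take $R\ge4\sqrt d\,L$. A robot is *far* if $\|e^i\|>M$, and *displaced* if $\|e^i\|>\varepsilon/4$.

Divide $W$ also into congruent *blocks* with sides in $[L,2L]$, and extend them by reflection. For a block $S$, put

$$S^+=S+[-L,L]^d,\qquad G_S=G(\pi S^+).$$

Mollifying the indicators of the blocks gives a smooth nonnegative partition of unity $\chi_S$, consisting of translates of one function, such that

$$\operatorname{supp}\chi_S\subset S+[-L/2,L/2]^d,\qquad \chi_S\ge c\ \text{ on }S+B_{L/4},$$

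$$\int\chi_S=|S|,\qquad\|\nabla\chi_S\|\le C/L,\qquad|\Delta\chi_S|\le C/L^2.$$

### C. The Pressure

Fix a block $S$, and write $U=\pi S^+$ and $G=G_S$. A *chain* is a possibly empty sequence $i_1,\dots,i_m$ of original robots located in $U$. Given $y\in W$, each robot is sent to the position of the next, and the last is sent to $y$. Denote these destinations by $y_1,\dots,y_m$. The *value* of the chain at $y$ is

$$\sum_{j=1}^m\big[c^{i_j}(p^{i_j})-c^{i_j}(y_j)-G\big].$$

A chain with a repetition contains a cyclic exchange of distinct robots. This exchange is a rearrangement in $U$, so its terms have nonpositive sum and can be deleted. The largest value is therefore attained by a chain without repetition. Call this value the *pressure* $P(y)$, and extend it to $\mathbb R^d$ by $P(y)=P(\pi y)$.

Put $\varphi(y)=P(y)+\frac12\|y\|^2$, and define

$$\partial_G\varphi(x)=\{\xi:\ \varphi(y)\ge\varphi(x)+\xi\cdot(y-x)-G\ \text{ for all }y\}.$$

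We write $\partial\varphi$ for $\partial_0\varphi$. The statement $x+e\in\partial_G\varphi(x)$ is equivalent to

$$P(y)\ge P(x)+e\cdot(y-x)-\tfrac12\|y-x\|^2-G\quad\text{for all }y. \tag{5}$$

This form is independent of the origin and is preserved by the reflections.

**Lemma 1.** *The pressure is nonnegative, $\varphi$ is convex, and the following hold.*

*(a) Every robot in $S^+$ satisfies $g^i\in\partial_G\varphi(p^i)$.*

*(b) Every vacant $y\in S^+$ satisfies $y\in\partial\varphi(y)$.*

*(c) Let $\Omega\subset S^+$ be a cell that is not full. If $\|\xi-x\|\le\lambda$ for all $x\in\Omega$ and $\xi\in\partial_G\varphi(x)$, then $P\le n_1D(\lambda+D)$ on $\Omega$.*

*Proof.* The empty chain gives $P\ge0$. The pressure is the maximum of zero and functions $\text{const}-\frac12\|y-g\|^2$, where $g$ is a target or one of its mirror images. Hence $\varphi$ is convex. By reflection, it suffices to prove (a)–(c) in $U$.

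(a) Append robot $i$ to an optimal chain at $p^i$. Since $c^i(\pi y)\le c^i(y)$, we get

$$P(y)\ge P(p^i)+c^i(p^i)-c^i(y)-G.$$

This is (5) with $x=p^i$ and $e=e^i$.

(b) Executing a nonempty chain without repetition that ends at a vacant point is a rearrangement. Its value is at most $G-mG\le0$. Thus $P(y)=0$, and (5) holds at this point with $e=0$ and without the term $G$.

(c) Take an optimal chain without repetition at $y\in\Omega$. We may assume it is nonempty. Each initial segment is optimal at its endpoint, since otherwise it could be replaced. Hence $g^{i_j}\in\partial\varphi(y_j)$ for every $j$.

Execute the chain, ignoring any overlap at $y$. Consider its last robot and all robots now on old positions assigned to $\Omega$. There are at most $n_1$ of them, so we can move them to distinct points of the template. All other robots occupy distinct old positions outside the interior of $\Omega$. The result is therefore a rearrangement in $U$.

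By (a) and the preceding observation, each robot sent to the template was within $\lambda$ of its target. Its cost rises by at most $D(\lambda+D)$. Consequently,

$$G\ge P(y)+mG-n_1D(\lambda+D),$$

which proves (c). ∎

**Remark 1.** In [1, Theorem 1], attraction is balanced by pairwise repulsions. Part (a) says that, up to the defect $G$, the attractions throughout a block are slopes of one nonnegative function.

### D. Expansion Under Pressure

Let $\psi_r$ be the probability density proportional to $(r^2-\|y\|^2)_+$, and put $\tilde P=P*\psi_\rho$. This function is $C^2$ because both factors are locally Lipschitz. Also, $\tilde P+\frac12\|y\|^2$ is convex, and

$$\Delta(\varphi*\psi_\rho)=d+\Delta\tilde P\ge0.$$

**Lemma 2.** *Suppose that $G\le1$ and $B(z,\rho)\subset S^+$. If $\tilde P(z)>A$, then $\Delta\tilde P(z)\ge\eta$.*

*Proof.* Take $z$ as the origin and assume $\Delta\tilde P(0)<\eta$. Choose $\xi_0\in\partial\varphi(0)$, put

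$$f(y)=\varphi(y)-\varphi(0)-\xi_0\cdot y,$$

and let $\mu(r)$ be the mean of $f$ over $B_r$. Lemma 6 in Appendix A, with $\theta=\eta$, gives $\mu(\rho)\le\rho^2$ and

$$\|\xi-\xi_0\|\le\Lambda\qquad\text{for }x\in B_{(1-2\eta)\rho},\ \xi\in\partial_G\varphi(x). \tag{6}$$

In particular, $f$ is $\Lambda$-Lipschitz on this ball. Put $r=(1-5\eta)\rho$. All cells meeting $B_r$ lie in $B_{(1-4\eta)\rho}$.

*Step 1: one of these cells is not full.* Suppose that all are full, and select $n_1$ robots in each. Let $X$ be uniform on $B_1$. Choose $j$ uniformly among the selected robots of the cell containing $rX$. Then choose $Y$ uniformly in the cell to which $g^j$ is assigned.

Each robot is chosen with probability at most $|\Omega|/(n_1|B_r|)$, where $|\Omega|$ is the cell volume. By (4), the density of $Y$ is at most

$$\frac{n_0}{n_1|B_r|}\le\frac1{|B_{(1+10\eta)r}|}.$$

Apply Lemma 7 to $(Y-\xi_0)/((1+10\eta)r)$. It gives a vector $X'$, uniform on $B_1$, such that $\tau=g^j-\xi_0$ satisfies

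$$\mathbb E[\tau\cdot X']\ge(1+10\eta)r\,\frac d{d+2}-D. \tag{7}$$

Since $\|p^j-rX\|\le D$, Lemma 1(a) and (6) imply

$$f(y)\ge f(rX)+\tau\cdot(y-rX)-3D\Lambda\quad\text{for all }y.$$

Add this inequality at $y=(1+\eta)rX$ to $\eta$ times the inequality at $y=rX'$. The terms in $\tau\cdot X$ cancel, and taking expectations gives

$$\mu((1+\eta)r)-\mu(r)\ge\eta r\,\mathbb E[\tau\cdot X']-4D\Lambda.$$

By convexity, the left side is at most $\eta r\mu'(\rho)$. Moreover, $(1+10\eta)(1-5\eta)\ge1+4\eta$. Thus (7) and Lemma 6 yield

$$d+\Delta\tilde P(0)=\frac{d+2}{\rho}\mu'(\rho)\ge d(1+4\eta)-\frac{CD\eta^{-d-2}}{\rho}\ge d+\eta$$

when $C_1$ is large. This contradicts the assumption.

*Step 2: the pressure is small.* Let $y$ lie in a cell given by Step 1. By (6), Lemma 1(c) applies with $\lambda=\|\xi_0\|+\Lambda+\rho$. Hence

$$P(y)\le\tfrac12\eta\rho\,(\|\xi_0\|+2\Lambda).$$

The function $P(x)-\xi_0\cdot x$ is $2\Lambda$-Lipschitz on $B_{(1-2\eta)\rho}$. Moving from $y$ by $\eta\rho$ in the direction $-\xi_0$ and using $P\ge0$, we obtain

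$$P(y)\ge\eta\rho\,(\|\xi_0\|-2\Lambda).$$

The two bounds give $\|\xi_0\|\le6\Lambda$ and $P(y)\le4\eta\rho\Lambda$. So $P$ is $8\Lambda$-Lipschitz on that ball, and $P(0)\le9\rho\Lambda$. Finally, $\psi_\rho$ is a mixture of uniform densities on centered balls of radius at most $\rho$. Therefore

$$\tilde P(0)\le P(0)+\mu(\rho)\le A.\qquad∎$$

We now restore the subscript $S$ and put $I_S=\int\chi_S\Delta\tilde P_S$. Let $\mathbf 1_S^{\rm far}$ be one if $S$ contains a far robot, and zero otherwise.

**Lemma 3.** *Every block satisfies*

$$I_S\ge c\eta^{1+d/2}L^d\,\mathbf 1_S^{\rm far}-CAL^{d-2}-CL^dG_S.$$

*Proof.* If $G_S>1$, this follows from $I_S\ge-d|S|$. Assume that $G_S\le1$.

Choose a smooth convex function $\Theta$ with $\Theta=0$ on $(-\infty,A]$ and $\Theta'=1$ on $[2A,\infty)$. Then $|\tilde P_S-\Theta(\tilde P_S)|\le2A$. By Lemma 2,

$$\Delta\Theta(\tilde P_S)=\Theta'\Delta\tilde P_S+\Theta''\|\nabla\tilde P_S\|^2$$

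is nonnegative on $\operatorname{supp}\chi_S$, and is at least $\eta$ where $\tilde P_S\ge2A$. Integrating the difference by parts twice gives

$$I_S\ge\eta\int_{\{\tilde P_S\ge2A\}}\chi_S-CAL^{d-2}. \tag{8}$$

Suppose that robot $i$ in $S$ is far, and put $x_0=p^i+Me^i/\|e^i\|$. By (5),

$$\tilde P_S(x_0)\ge M^2/2-\rho^2/2-1>A.$$

Maximize $\tilde P_S(y)-\eta\|y-x_0\|^2/(4d)$ over $B(x_0,L/12)$. An interior maximizer would have $\tilde P_S>A$ and $\Delta\tilde P_S\le\eta/2$, contrary to Lemma 2. Thus some boundary point $x_1$ satisfies $\tilde P_S(x_1)\ge\eta L^2/(576d)$.

Convexity gives $\tilde P_S(x_1+y)\ge\tilde P_S(x_1)-\frac12\|y\|^2$ whenever $y\cdot\nabla\tilde P_S(x_1)\ge0$. By the choice of $L$, we get $\tilde P_S\ge2A$ on a half-ball of radius $c\sqrt\eta L$ inside $S+B_{L/4}$. Inserting this in (8) proves the lemma. ∎

### E. From Blocks to the Whole Team

If all blocks shared one periodic pressure, the numbers $I_S$ would sum to zero over a period. The next proof shows that the cancellation survives the disagreement between local pressures. All sums and counts of blocks are over one period, which consists of $2^d$ copies of $W$.

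**Lemma 4.** *If $n$ blocks contain a far robot, then $\sum_SG_S\ge c\eta^{1+d/2}n$.*

*Proof.* Call $(x,e)$ a *marker* if it consists of the position and error of a robot, or if $x$ is vacant and $e=0$. Every point is at distance less than $1$ from a marker. By Lemma 1, all markers in $S^+$ satisfy $x+e\in\partial_{G_S}\varphi_S(x)$.

Define two periodic functions that do not depend on $S$:

- $F(y)$ is the mean error of the far robots at distance less than $1$ from $y$, or zero if there are none.
- $\omega(y)$ is the largest value of $\|e-e'\|$ over pairs of markers in $B(y,2\rho)$.

*Step 1: all local gradients approximate $F$.* We claim that

$$\|\nabla\tilde P_S(y)-F(y)\|\le C(\omega(y)+G_S+M)\qquad\text{on }\operatorname{supp}\chi_S. \tag{9}$$

Choose a marker $(x_0,e_0)$ at distance less than $1$ from $y$, and put $\xi_0=x_0+e_0$. Then $\|F(y)-e_0\|\le\omega(y)+M$.

Let $y'\in B(y,\rho)$ and $\xi\in\partial\varphi_S(y')$, with $\xi\ne\xi_0$. Choose a marker $(x,e)$ within $1$ of $y'+2(\xi-\xi_0)/\|\xi-\xi_0\|$. Adding the subgradient inequalities at $x$ and $y'$ gives $(x+e-\xi)\cdot(x-y')\ge-G_S$. Hence

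$$\|\xi-\xi_0\|\le(\xi-\xi_0)\cdot(x-y')\le3\|x+e-\xi_0\|+G_S\le3\omega(y)+12\rho+G_S.$$

Since $\nabla P_S(y')=\xi-y'$ almost everywhere and $\rho\le M$, averaging proves (9).

*Step 2: the oscillation is controlled by $I_S$.* Lemma 6 with $r=4\rho$ and $\theta=1/4$ gives, for $y\in S$,

$$\omega(y)\le C\rho\,\Delta(\varphi_S*\psi_{4\rho})(y)+C(\rho+G_S).$$

The distribution $\Delta\varphi_S$ is a nonnegative measure, so

$$\int_S\Delta(\varphi_S*\psi_{4\rho})\le\Delta\varphi_S(S+B_{4\rho})\le\int_{S+B_{5\rho}}\Delta(\varphi_S*\psi_\rho)\le C(I_S+d|S|).$$

Therefore

$$\int_S\omega\le C\rho\,(I_S+d|S|)+C(\rho+G_S)L^d. \tag{10}$$

*Step 3: summation.* Let $\mathcal A$ consist of the $n$ blocks containing far robots and all blocks touching them. Then $|\mathcal A|\le3^dn$. If $S\notin\mathcal A$, then $F=0$ on $\operatorname{supp}\chi_S$ and $\omega\le2M$ on $S$.

The gradients of a partition of unity sum to zero. By periodicity, $\sum_{S\in\mathcal A}\int\nabla\chi_S\cdot F=0$. Each support meets at most $3^d$ blocks, so (9) and (10) give

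$$\begin{aligned}\sum_{\mathcal A}I_S&=-\sum_{\mathcal A}\int\nabla\chi_S\cdot(\nabla\tilde P_S-F)\\&\le CL^{d-1}\sum_{\mathcal A}(M+G_S)+\frac{C\rho}L\sum_{\mathcal A}(I_S+d|S|).\end{aligned}$$

Since $C\rho/L\le1/2$, the terms $I_S$ on the right can be absorbed. This leaves

$$\sum_{\mathcal A}I_S\le CL^{d-1}\sum_{\mathcal A}(M+G_S).$$

Comparing with Lemma 3 and dividing by $L^d$, we obtain

$$c\eta^{1+d/2}n\le C\Big(\frac ML+\frac A{L^2}\Big)n+C\sum_SG_S.$$

For large $C_2$, the first term on the right is at most half of the left side. ∎

### F. Robots Near Their Targets

From here on, only the original robots are considered.

**Lemma 5.** *For a sufficiently large polynomial $R$, the following holds. If robot $i$ is displaced and $B(p^i,R/2)$ contains no far robot, then $G(B(p^i,R/2))\ge\varepsilon^2/64$.*

*Proof.* We send a ball of robots to their targets, and compress it slightly wherever an outside robot is in the way.

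Take $p^i$ as the origin, and call the robots in $B_{R/2}$ *local*. Put $w=32M/\varepsilon$ and $\delta=c\varepsilon^2/(M^2w^d)$, with $c$ small. Let $n(s)$ count the local displaced robots with $\|g^j\|\le s$. Then $n(w)\ge1$ and $n(s)\le CR^d$.

If $R\ge C(w/\delta)^2$, some $s\in[w,R/4]$ satisfies

$$n(s+w)\le(1+\delta)n(s).$$

Indeed, otherwise $(1+\delta)^{R/(4w)-1}\le CR^d$, which is false.

Call a local robot *inner* if $\|g^j\|\le s$. Let $\mathcal X$ be the set of positions of local displaced robots with $s<\|g^j\|\le s+w$. Thus $|\mathcal X|\le\delta n(s)$. Define

$$\beta(y)=\Big(4M-\frac\varepsilon8\operatorname{dist}(y,\mathcal X)\Big)_+,$$

with $\beta=0$ if $\mathcal X$ is empty. Send each inner robot to

$$q^j=(1-\beta(g^j)/s)\,g^j,$$

and leave all other robots in place. The new points lie in $W\cap B_s$ by convexity.

The map $y\mapsto\beta(y)y/s$ is $(\varepsilon/4)$-Lipschitz on $B_s$. Hence inner robots end at least $(1-\varepsilon/4)(1+\varepsilon)\ge1$ apart.

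Suppose that $\|q^j-p^l\|<1$, with $j$ inner and $l$ not inner. Then $l$ is local and $s<\|g^l\|\le s+w$. There are two cases.

*Case (a): $l$ is not displaced.* Write $q^j=\theta g^j$, where $1-\varepsilon/8\le\theta\le1$. Then

$$\|g^l-\theta g^j\|^2=\theta\|g^l-g^j\|^2+(1-\theta)(\|g^l\|^2-\theta\|g^j\|^2)\ge\theta(1+\varepsilon)^2.$$

Thus $\|q^j-p^l\|\ge(1-\varepsilon/8)(1+\varepsilon)-\varepsilon/4\ge1$, a contradiction.

*Case (b): $l$ is displaced.* Then $p^l\in\mathcal X$ and $\|g^j-p^l\|\le4M+1$, so $\beta(g^j)\ge3M$. Hence $\|q^j\|\le s-3M$, whereas $\|p^l\|\ge s-M$. This is again a contradiction.

We have therefore defined a rearrangement in $B_{R/2}$. The inner robots originally cost at least $n(s)\varepsilon^2/32$. Afterwards, only those whose targets are within $w$ of $\mathcal X$ have nonzero cost. Their total is at most

$$8M^2\cdot Cw^d\delta n(s)\le n(s)\varepsilon^2/64.\qquad∎$$

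*Proof of Theorem 1.* Let $\mathcal G$ be the left side of (3). Each set $\pi S^+$ lies in a window, and each window contains polynomially many of these sets. Blocks and windows hold polynomially many robots. By Lemma 4, the number of far robots is at most a polynomial multiple of $\mathcal G$.

By Lemma 5, each displaced robot is within $R/2$ of a far robot or lies in a window of gain at least $\varepsilon^2/64$. So the number of displaced robots has a bound of the same form. So does the number of robots within distance $2$ of a displaced robot.

Any remaining robot can be moved alone to its target, by (2). It therefore lies in a window of gain at least $\frac12\|e^i\|^2$. Summing these contributions proves (3). ∎

### G. The Complete Algorithm

Lemma 8 in Appendix B gives a polynomial radius $R'\ge R$ within which any rearrangement in a window can be carried out. The *coalition* of a window center $b$ consists of the robots currently in $B(b,R'+1)$.

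Two distinct centers *conflict* if their distance is at most

$$R_c=2(R'+1+Khv_{\max})+1.$$

Color the centers periodically by $0,\dots,\nu-1$ so that conflicting centers have different colors. Fix a replanning period $T\in\{1,\dots,K\}$.

**Algorithm 1.** Initially, every predetermined plan is to remain at rest. Repeat the following steps.

1. Each coalition solves Problem 1 over its own plans, with all other robots following their predetermined plans. Let $\Gamma_b\ge0$ be the resulting decrease of $J$.
2. Each center with $\Gamma_b>0$ receives the score $\nu\lfloor\log_2\Gamma_b\rfloor+\operatorname{color}(b)$. It *wins* if no conflicting center has a higher score.
3. Winning coalitions adopt their solutions. All other robots keep their predetermined plans.
4. Execute $T$ steps. The remaining steps, padded with rest, form the next predetermined plans.

Step 2 is a rounded version of maximum-gain scheduling [20], and serves only to prevent incompatible simultaneous updates.

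We assume a common frame and clock, ideal communication, and a common rule for choosing among minimizers. A robot can then determine its plan from the targets and predetermined plans of the robots within distance $3R_c$.

## IV. Property Analyses

**Theorem 2.** *There are polynomial quantities $K_0$ and $1/\bar Q$ with the following property. Let $W$ be $\mathbb R^d$ or a box with sides at least $R'$. Assume (2), an admissible start at rest, and*

$$K\ge K_0\Big(1+\frac1{hv_{\max}}+\frac1{h^2a_{\max}}\Big),\qquad0<Q_0<\dots<Q_{K-1}\le\bar Q.$$

*Then Algorithm 1 satisfies the following.*

*(i) All its optimizations are feasible, and no collision occurs.*

*(ii) For every $T$, all positions converge to their targets and all velocities converge to zero.*

*(iii) For $T=K$,*

$$\sum_{n\ge0}\Phi\big(p(nKh)\big)\le C_*E(p(0)),$$

*where $C_*$ depends only on $d$, $\varepsilon$ and $Khv_{\max}$.*

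*The same conclusions hold for centralized MPC that solves Problem 1 every $T$ steps.*

*Proof. Feasibility.* Conflicting centers have different scores, so winners do not conflict. Members of different winning coalitions stay more than $1$ apart throughout the horizon. Their solutions can therefore be adopted together, and their improvements add. Shifting a feasible plan and padding it with rest preserves feasibility. This proves (i).

*Winners collect a fixed fraction of the improvement.* From a center $b$ with $\Gamma_b>0$, pass repeatedly to a conflicting center of higher score. This ends at a winner $b^*$ after $s\ge\|b-b^*\|/R_c$ steps. Scores are integers, so

$$\Gamma_b\le4\cdot2^{-s/\nu}\,\Gamma_{b^*}.$$

The sum of $2^{-\|b-b^*\|/(\nu R_c)}$ over the lattice is finite. Hence

$$\sum_{\text{winners}}\Gamma_b\ge\alpha\sum_b\Gamma_b, \tag{11}$$

where $\alpha>0$ depends only on $d$, $\varepsilon$ and $Khv_{\max}$.

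*Improvement from rest.* A simultaneous straight motion with displacements $\zeta^i$ of length at most $2R'$ can be executed from rest to rest. Accelerate in one step to velocities $\zeta^i/(mh)$, keep them for $m$ steps, and stop. The bounds in (1) hold for

$$m=\Big\lceil\frac{2R'}{h\min\{v_{\max},ha_{\max}\}}\Big\rceil.$$

The motion cost is at most $\frac12\bar Q\sum_i\|\zeta^i\|^2$. Choose $K_0$ so that every motion of Lemma 8 takes at most $K-2$ steps.

Suppose that the predetermined plan is to rest at $p$, and write $G_b=G(B(b,R))$. If no displaced robot is within distance $2$ of this window, send all its robots straight to their targets. By (2), all distances stay at least $1$. For $\bar Q\le1/2$, this gives $\Gamma_b\ge G_b/2$.

There are at most $C\varepsilon^{-2}\Phi(p)$ other windows. In each of them, Lemma 8 realizes the gain $G_b$ at a motion cost of at most $\bar Q$ times a polynomial quantity. Theorem 1 therefore gives, for a large enough polynomial $1/\bar Q$,

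$$\sum_b\Gamma_b\ge\frac\sigma4\Phi(p). \tag{12}$$

All the motions used here keep distance $1-\varepsilon/2$ and move only robots in $B(b,R')$.

If $T=K$, every predetermined plan is at rest. By (11) and (12), each round lowers $E$ by at least $\alpha\sigma\Phi/4$. Summing proves (iii).

*General $T$.* Let $J_n$ be the cost of the $n$-th predetermined plan. Let $V_n=\sum_{i,k}\|p^i_{k+1}-p^i_k\|^2$ for the plan adopted in that round. Shifting either removes a step or lowers its weight. Thus, for some $\alpha'>0$,

$$0\le J_{n+1}\le J_n-\alpha\sum_b\Gamma_b-\alpha'V_n.$$

It follows that $\sum_b\Gamma_b\to0$ and $V_n\to0$. The predetermined positions are therefore within $o(1)$ of their terminal configuration $\bar p_n$, and the predetermined velocities are $o(1)$.

For large $n$, any coalition can come to rest at its positions in $\bar p_n$ in two steps, with inputs and motion cost $o(1)$. It can then perform the motion used for (12) at $\bar p_n$. The spare clearance $\varepsilon/2$ absorbs the deviations of the other robots. The number of nonempty coalitions is bounded independently of $n$, so

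$$\sum_b\Gamma_b\ge\frac\sigma4\Phi(\bar p_n)-o(1).$$

Hence $\Phi(\bar p_n)\to0$, which proves (ii).

Finally, a centralized solution improves the predetermined plan by at least the total improvement of the winners. The same inequalities therefore apply to it. ∎

**Remark 2.** Let $T=K$ and $0<\delta\le1$. For each robot, count the replanning instants at which it is more than $\delta$ from its target. By (iii), the mean of these counts is at most $C_*/(2\delta^2)$ times the mean squared initial error. The team size does not enter.

**Remark 3.** Theorem 2 does not concern the single-robot convex programs of [1]. Each coalition here solves a nonconvex problem whose size is bounded independently of $N$. A solver that attains a fixed fraction of the optimal improvement also suffices, with scores computed from the attained values and a larger $C_*$.

## V. Two Extreme Scenarios

### A. Sparse Targets

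**Theorem 3.** *There are constants $s_d$ and $r_d$, depending only on $d$, with the following property. Let $W=\mathbb R^d$, and let the targets be at least $s_d$ apart. Then every admissible $p\ne g$ has a cost-lowering rearrangement in a ball of radius $r_d$ that changes at most three positions.*

*Proof.* Put $l=4^{d+2}+2$ and $r_d=4l+1$, and suppose that no such rearrangement exists. For each $y$, let $(x(y),e(y))$ be the marker of the nearest robot if it is at distance less than $1$, with ties broken by index. Otherwise use the vacant marker $(y,0)$. Put $\tau=x+e$ and

$$H(y,z)=(\tau(z)-\tau(y))\cdot(x(z)-x(y)).$$

Regard a vacant marker as a fictitious robot at its target. A cyclic exchange of at most three markers sends at most one real robot to a vacant point, so it leaves the real robots admissible. It cannot lower the fictitious costs. Hence no such exchange in a ball of radius $r_d$ lowers the total cost. For $y',z\in B(y,4l)$, this gives

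$$H(y,z)\ge0,\qquad H(y,z)\ge(\tau(y')-\tau(y))\cdot(x(z)-x(y')).$$

Let $\omega(y)=\max_{y'\in B(y,l)}\|e(y')-e(y)\|$, and choose a maximizing $y'$. Consider the ball of radius $l$ centered at distance $2l$ from $y'$ in the direction $\tau(y')-\tau(y)$. It lies in $B(y,4l)$, and on it $H(y,z)\ge(l-2)\|\tau(y')-\tau(y)\|$. Therefore the mean of $H(y,\cdot)$ over $B(y,4l)$ is at least $16\omega(y)-C$.

On the other hand,

$$H(y,z)\le(e(z)-e(y))\cdot(z-y)+2\|e(z)-e(y)\|+C.$$

Let $n\ge1$ robots be off target. Average over $z$, and integrate over all $y$ within $4l+1$ of these robots. Outside this set, $\omega$ and the first two terms vanish. For fixed $z-y$, the first term integrates to zero. The second integrates to at most $8\int\omega$, by splitting $z-y$ into four equal steps. Thus $16\int\omega\le8\int\omega+Cn$, and

$$\int\omega\le Cn.$$

No off-target robot $i$ can be placed $\min\{1,\|e^i\|\}$ closer to its target along the straight segment. So another robot $j$ lies within distance $2$ of it, and $\|e^i-e^j\|\ge s_d-2$. Hence $\omega\ge s_d-2$ on the open ball of radius $1/2$ about $p^i$. These balls are disjoint, so $\int\omega\ge c(s_d-2)n$. This is impossible for large $s_d$. ∎

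**Remark 4.** The analysis in [6] resolves deadlocks of teams of up to three robots. Theorem 3 finds an improvable group of that size inside any team with sparse targets. Other robots may have to step aside temporarily while the group moves.

### B. Touching Targets

**Theorem 4.** *Let $W=\mathbb R^2$, and weaken (2) to $\|g^i-g^j\|\ge1$. For every $R$, there is an admissible $p\ne g$ for which every ball of radius $R$ has zero gain.*

*Proof.* Let the targets be a large patch of the unit triangular lattice. Deep inside it, take the boundary of a regular lattice hexagon with side at least $10R+10$. Place each robot whose target lies on this loop one step behind its target. Place all other robots at their targets. A ball that misses the loop has zero gain.

Consider a rearrangement in a ball that meets the loop, and extend the patch to the infinite lattice. Every Voronoi cell of a $1$-separated planar set has area at least $\sqrt3/2$. Equality holds only for a regular hexagon of inradius $1/2$ [21]. Cells far from the ball are unchanged, so the remaining cells keep their number and total area. They are therefore all regular hexagons, and the rearrangement only permutes lattice sites.

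The loop robots in the ball belong to an arc of $k$ consecutive robots whose steps form a path with at most one corner. This is a shortest lattice path. The robots of the arc and the ball together cost $k/2$, and the sum of their errors has lattice path length $k$.

A permutation preserves this sum. Lattice path length is subadditive and, for lattice vectors, is at most the squared Euclidean length. The new cost of these robots is thus at least $k/2$. ∎

## VI. Conclusion

For identical ball robots with separated targets in free space or a large box, optimality of the quadratic cost in bounded windows implies arrival. With a hard terminal band and small motion weights, cooperative MPC that solves its coalition problems therefore converges with a horizon and coalition size independent of the team. The smallest sufficient window radius remains open. So do extensions to obstacles and to robots of unequal size.

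## Appendix A: Lemmas 6 and 7

**Lemma 6.** *Let $\varphi$ be convex on $\mathbb R^d$, and let $\xi_0\in\partial\varphi(z)$. Let $\mu(r)$ be the mean of $f(y)=\varphi(y)-\varphi(z)-\xi_0\cdot(y-z)$ over $B(z,r)$. Then $\mu$ is convex and nondecreasing, and*

$$\mu(r)\le r\mu'(r)=\frac{r^2}{d+2}\,\Delta(\varphi*\psi_r)(z).$$

*If $0<\theta<1/2$, $x\in B(z,(1-2\theta)r)$ and $\xi\in\partial_G\varphi(x)$, then*

$$\|\xi-\xi_0\|\le\frac{\theta^{-d}\mu(r)+G}{\theta r}.$$

*Proof.* Take $z=0$, and let $X$ be uniform on $B_1$. The function $\mu(r)=\mathbb Ef(rX)$ is convex and nonnegative, with $\mu(0)=0$. Hence it is nondecreasing and $\mu(r)\le r\mu'(r)$.

On $B_r$ we have $\nabla\psi_r(y)=-(d+2)y/(r^2|B_r|)$. Therefore

$$\Delta(\varphi*\psi_r)(0)=\frac{d+2}{r^2|B_r|}\int_{B_r}y\cdot\nabla f(y)\,dy=\frac{d+2}r\mu'(r).$$

Jensen's inequality on balls of radius $\theta r$ gives $0\le f\le\theta^{-d}\mu(r)$ on $B_{(1-\theta)r}$. The last claim follows by evaluating the subgradient inequality at distance $\theta r$ from $x$ in the direction $\xi-\xi_0$. ∎

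**Lemma 7.** *Let $Z$ be a bounded random vector with density at most $1/|B_1|$. Then there is a function $X'$ of $Z$, uniformly distributed on $B_1$, with $\mathbb E[Z\cdot X']\ge d/(d+2)$.*

*Proof.* We use the following result of McCann [18]. Two compactly supported probability densities bounded by $m$ can be coupled by the gradient of a convex function. Under this coupling, every convex combination of the two random vectors has density at most $m$.

Couple $Z$ in this way with a vector $X'$ uniform on $B_1$. Among probability densities bounded by $1/|B_1|$, the uniform density on $B_1$ has the smallest second moment. Thus

$$\mathbb E\|(1-s)X'+sZ\|^2\ge\mathbb E\|X'\|^2=\frac d{d+2},\qquad0\le s\le1.$$

Differentiating at $s=0$ proves the claim. ∎

## Appendix B: Lemma 8

**Lemma 8.** *There is a polynomial $R'\ge R$ with the following property. Let $W$ be $\mathbb R^d$ or a box with sides at least $R'$. Any rearrangement $q$ of $p$ in $B(b,R)$ can be reached by a piecewise linear motion in $W$ with polynomially many pieces. All moving robots stay in $B(b,R')$, and all distances remain at least $1-\varepsilon/2$.*

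*Proof. Choosing a center.* We may assume that the window contains a point $z_0\in W$. Put $s_0=2R$ and $s_{j+1}=C_4s_j/\varepsilon$, with $C_4$ chosen below. Let $R'=3s_{d+1}$.

In each coordinate, consider the distance from $z_0$ to the nearer wall, which is infinite in free space. One of the $d+1$ intervals $(s_j,s_{j+1}]$, $0\le j\le d$, contains none of these distances. Project $z_0$ onto all walls within distance $s_j$, and take the resulting point as the origin.

Inside $B_{s_{j+1}}$, the workspace now coincides with a convex cone that has its apex at the origin and contains an orthant. The rearrangement takes place in $B_s$, where $s=(\sqrt d+1)s_j$. Call the robots in $B_s$ inner and the others outer. This division is the same for $p$ and $q$.

*Making room.* For $0\le t\le1$, move each outer robot radially from radius $r$ to

$$a_t(r)=r+t\,(C_3s-\varepsilon r/2)_+.$$

We have $a_t(r)\ge r$, and $a_t$ has slope at least $1-\varepsilon/2$. For unit vectors $n,n'$,

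$$\|rn-r'n'\|^2=(r-r')^2+rr'\|n-n'\|^2.$$

Thus outer robots stay at least $1-\varepsilon/2$ apart. Their distances to points of $B_s$ do not decrease. Only robots within radius $2C_3s/\varepsilon$ move, and they stay within that radius. Choose $C_4$ large in terms of $C_3$ and $d$, so that this radius is at most $s_{j+1}$. At $t=1$, every outer robot has radius at least $C_3s$.

*Rearranging.* Put $\lambda=4\sqrt d$. Choose $v,v'$ of norm at most $Cs$ such that the cubes of half-side $\lambda s+2$ centered at them are disjoint and lie in the cone. Choose $C_3$ so that both cubes lie in $B_{C_3s-1}$.

Move all inner robots linearly from $p^i$ to $\lambda p^i+v$. Their mutual distances increase. Next, move them one at a time to $\lambda q^i+v'$. All these points are at least $4$ apart in the maximum norm. The moving robot follows the straight segment, with a detour along the surface of the cube of half-side $1$ around each standing robot that it meets. These cubes are disjoint, and each detour needs at most $C$ pieces because $d\ge2$.

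Finally, move the inner robots linearly to $q^i$ and reverse the radial motion. There are polynomially many inner robots, so the number of pieces is polynomial. ∎
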